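# A Short Proof of Uniform Convergence for Nonconvex-(Strongly)-Concave Stochastic Minimax Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Zhang, Hu, Zhang and He proved that the primal stationarity measure of an empirical minimax problem converges uniformly to that of the population problem. Their sample complexities are $\tilde{\mathcal O}(d\kappa^2\epsilon^{-2})$ in the nonconvex-strongly-concave (NC-SC) setting and $\tilde{\mathcal O}(d\epsilon^{-4})$ in the nonconvex-concave (NC-C) setting, where $d$ is the primal dimension and $\kappa$ is the condition number. We derive both bounds from one short argument, under the same assumptions and with explicit constants. The argument examines the empirical gradient only at finitely many points determined by the population problem, where it is an average of independent vectors. First-order optimality does the rest, so no stability analysis or dual regularization is needed. We also show that the NC-C exponent of $n$ is sharp, and we improve the NC-C generalization bound for $\delta$-stable algorithms from $\mathcal O(\delta^{1/6}+n^{-1/8})$ to $\mathcal O(\delta^{1/3}+n^{-1/4})$.

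## 1 Introduction

Our subject is the *population minimax problem*
$$\min_{x\in\mathcal X}\max_{y\in\mathcal Y}\ F(x,y)\triangleq\mathbb E_\xi[f(x,y;\xi)],\tag{1}$$
with $\mathcal X\subseteq\mathbb R^d$, $\mathcal Y\subseteq\mathbb R^{d'}$, and a smooth loss $f$ that is concave in $y$ but need not be convex in $x$. An i.i.d. sample $S=(\xi_1,\dots,\xi_n)$ defines the *empirical minimax problem*
$$\min_{x\in\mathcal X}\max_{y\in\mathcal Y}\ F_S(x,y)\triangleq\frac1n\sum_{i=1}^n f(x,y;\xi_i).\tag{2}$$

Algorithms for (2) return a nearly stationary point of the primal function $\Phi_S=\max_yF_S(\cdot,y)$, whereas one wants such a point for $\Phi=\max_yF(\cdot,y)$. The main result of S. Zhang et al. (2024, Theorems 3.1 and 3.2) justifies this substitution for every algorithm. It bounds the gap between the two stationarity measures uniformly over $\mathcal X$, with no dependence on $d'$. We refer to that paper as [ZHZH] and use the numbering of its arXiv version.

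The obstacle is that $\Phi_S$ is not an average of independent functions, because its inner maximizer depends on the whole sample. [ZHZH] overcome this by tracking how empirical solutions move when one sample is replaced. When the loss is merely concave, they first regularize it to make those solutions stable. This suggests a question:

> *Can uniform convergence be proved without any probabilistic analysis of empirical solutions?*

It can. To each point of a net of $\mathcal X$ we attach a solution of a *population* subproblem, which we call an *anchor*. Anchors are deterministic, so Hoeffding's inequality controls the gradient error at all of them. Convexity then forces both the empirical and the population solution at any nearby $x$ to lie close to the same anchor.

### 1.1 Contributions

- We prove both uniform convergence theorems of [ZHZH] at full strength, using one convexity inequality and one bound on averages of independent vectors. The complete proof is in Appendices A–C. Table 1 lists the steps it removes.
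- We add two results that the main proof does not use. A one-dimensional example shows that $n^{-1/4}$ is the correct order in the NC-C setting, up to logarithms. The same deterministic lemma also gives a better stability-based NC-C bound.

| Task | [ZHZH], NC-SC | [ZHZH], NC-C | This paper, both settings |
|---|---|---|---|
| Reduction | None | Regularize both problems, bound the bias, tune the weight | None |
| Mean error at a point | Replace-one stability of the maximizer, then an excess risk bound | Generalization theorem for empirical saddle points | First-order optimality |
| Maximum over the net | Stability and McDiarmid's inequality | Saddle point stability and McDiarmid's inequality | Hoeffding's inequality for averages |
| From the net to $\mathcal X$ | Smoothness of $\Phi$ and $\Phi_S$ | Lipschitz continuity of proximal maps | Included in the optimality step |

*Table 1: Ingredients of the uniform convergence proofs.*

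### 1.2 Literature Review

**Uniform Convergence.** For minimization, covering arguments give uniform convergence of gradients (Mei et al., 2018) and of Moreau envelope gradients (Davis and Drusvyatskiy, 2022). For NC-SC problems, Zhu et al. (2024) obtained a localized high-probability bound without assuming bounded gradients. Their proof uses generic chaining, and their coefficient of $\sqrt{d/n}$ is quadratic in $\kappa$. For NC-C problems we know of no proof other than that of [ZHZH].

**Perturbation of Optimal Solutions.** Bounding the movement of an optimizer by the gradient error at the unperturbed optimizer is classical (Bonnans and Shapiro, 2000). The strongly concave version appears in Appendix D of [ZHZH], where it serves their stability theorems but not their uniform convergence theorems. Our NC-SC proof is a variant of that estimate, applied on a net. J. Zhang et al. (2021, Theorem 3) use the gradient at the population saddle point for unconstrained strongly-convex-strongly-concave problems. The closest relative of our Lemma 3.1 is Proposition 4.12 of Lin et al. (2020), which converts primal and dual residuals into Moreau stationarity. Our contribution is to apply such an estimate at population saddle points of the proximal problem, where strong concavity is unnecessary.

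**Concentration and Stability.** The dimension-free Hoeffding inequality goes back to Kallenberg and Sztencel (1991), and the use of $\cosh$ to prove it follows Pinelis (1994). Section 4 combines the dual regularization of [ZHZH] with a theorem of Lei (2023), which we prove by a decomposition from Bousquet et al. (2020). We include proofs of these two probabilistic results for completeness and claim no novelty for them.

## 2 Problem Setting

**Notations.** All norms are Euclidean, $\nabla f=(\nabla_xf,\nabla_yf)$, and $\tilde{\mathcal O}$ suppresses logarithmic factors. The letter $H$ stands for either $F$ or $F_S$, and $\Phi_H=\max_{y\in\mathcal Y}H(\cdot,y)$. The gradient error at $w\in\mathcal X\times\mathcal Y$ is
$$e_S(w)\triangleq\|\nabla F_S(w)-\nabla F(w)\|.$$

We work under the assumptions of [ZHZH].

**Assumption 2.1 (Main Settings).** There are constants $L,G,D_{\mathcal X},D_{\mathcal Y}>0$ and $\mu\ge0$ such that, for every $\xi$:

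- $f(\cdot,\cdot;\xi)$ is continuously differentiable, and each of $\nabla_xf,\nabla_yf$ changes by at most $L(\|x-x'\|+\|y-y'\|)$ between $(x,y)$ and $(x',y')$.
- $f(x,\cdot;\xi)$ is $\mu$-strongly concave for each $x$.
- $\|\nabla f(x,y;\xi)\|\le G$ on $\mathcal X\times\mathcal Y$.
- $\mathcal X$ and $\mathcal Y$ are nonempty, compact and convex, with $\|x\|^2\le D_{\mathcal X}$ and $\|y\|^2\le D_{\mathcal Y}$ on them.

Dominated convergence gives $\nabla F=\mathbb E\nabla f$, and both $F$ and $F_S$ inherit these properties. The NC-C setting is $\mu=0$. The NC-SC setting is $\mu>0$, with $\kappa\triangleq L/\mu$; as usual $\kappa\ge1$, which is automatic unless $\mathcal Y$ is a point. We set
$$R\triangleq\sqrt{D_{\mathcal Y}},\qquad r_n\triangleq5G\sqrt{\frac dn\log\Big(2+\frac{8L\sqrt{nD_{\mathcal X}}}{G}\Big)}=\tilde{\mathcal O}\big(\sqrt{d/n}\big).$$

**Definition 2.1 (Moreau Envelope).** For $x\in\mathbb R^d$, let
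$$H^x(z,y)\triangleq H(z,y)+L\|z-x\|^2.$$
The Moreau envelope of $\Phi_H$ is $\Phi_H^{1/(2L)}(x)\triangleq\min_{z\in\mathcal X}\max_{y\in\mathcal Y}H^x(z,y)$. The minimizing $z$ is the proximal point $q_H(x)$.

Since $\nabla_xH(\cdot,y)$ is $L$-Lipschitz, $H^x$ is $L$-strongly convex in $z$. In particular, $q_H(x)$ is unique.

**Performance Measurement.** In the NC-SC setting we bound $\|\nabla\Phi(x)-\nabla\Phi_S(x)\|$. Projections are nonexpansive, so this also bounds the gap between the gradient mappings of $\Phi$ and $\Phi_S$. Here the gradient mapping is $\mathcal G_\Phi(x)=\tilde L\big(x-\mathrm{proj}_{\mathcal X}(x-\nabla\Phi(x)/\tilde L)\big)$ with $\tilde L=L(1+\kappa)$. In the NC-C setting we bound
$$\Delta_S(x)\triangleq\big\|\nabla\Phi^{1/(2L)}(x)-\nabla\Phi_S^{1/(2L)}(x)\big\|.$$
The *generalization error* of an algorithm $\mathcal A$ is the expected gap at its primal output $\mathcal A_x(S)\in\mathcal X$. It is at most the expected maximum of the gap over $\mathcal X$.

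## 3 Uniform Convergence and Generalization

### 3.1 NC-SC Stochastic Minimax Optimization

**Theorem 3.1 (Uniform Convergence, NC-SC).** *If Assumption 2.1 holds with $\mu>0$, then*
$$\mathbb E\max_{x\in\mathcal X}\|\nabla\Phi(x)-\nabla\Phi_S(x)\|\le(2+4\kappa)\,r_n=\tilde{\mathcal O}\big(\kappa\sqrt{d/n}\big).$$
*Hence $n=\tilde{\mathcal O}(d\kappa^2\epsilon^{-2})$ samples make this quantity, and the generalization error of every algorithm, at most $\epsilon$.*

**Proof Sketch.** The full proof is in Appendix B.

**Step 1:** The anchor of a net point $a$ is $(a,b)$, where $b$ maximizes $F(a,\cdot)$.

**Step 2:** For $x$ near $a$, the point $b$ nearly satisfies the optimality conditions of both $F(x,\cdot)$ and $F_S(x,\cdot)$. Both maximizers are therefore close to $b$, and both primal gradients are close to $\nabla_xF(a,b)$.

### 3.2 NC-C Stochastic Minimax Optimization

**Theorem 3.2 (Uniform Convergence, NC-C).** *If Assumption 2.1 holds with $\mu=0$, then*
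$$\mathbb E\max_{x\in\mathcal X}\Delta_S(x)\le\min\Big\{8\big(r_n+\sqrt{LRr_n}\big),\,4G\Big\}=\tilde{\mathcal O}\big((d/n)^{1/4}\big).$$
*Hence $n=\tilde{\mathcal O}(d\epsilon^{-4})$ samples make this quantity, and the generalization error of every algorithm, at most $\epsilon$.*

**Proof Sketch.** The full proof is in Appendix C.

**Step 1:** The anchor of a net point $a$ is any saddle point of $F^a$. It need not be unique or depend continuously on $a$.

**Step 2:** The empirical dual solution may now be far from the anchor. The following deterministic lemma shows that this does not matter.

**Lemma 3.1.** *Let $x\in\mathcal X$, and let $(p,b)$ be a saddle point of a differentiable function $K$ on $\mathcal X\times\mathcal Y$. If $\|\nabla H^x(p,b)-\nabla K(p,b)\|\le\eta$ for both $H=F$ and $H=F_S$, then*
$$\Delta_S(x)\le8\big(\eta+\sqrt{LR\eta}\big).$$

### 3.3 Comparing the NC-SC and NC-C Rates

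Both theorems rest on the same statistical error $r_n$. Strong concavity turns a gradient error $\eta$ into a displacement of order $\eta$. Concavity alone turns it into an error of order $\eta$ in *value*, which allows the proximal point to move by order $\sqrt\eta$. Section 3.3 of [ZHZH] asks whether the NC-C rate can be improved. Its exponent of $n$ cannot.

**Example 3.1.** Let $\mathcal X=[-1,1]$, $\mathcal Y=[0,1]$ and $f(x,y;\xi)=y(\xi-x^2/2)$, with $\xi$ uniform on $\{\pm1\}$. Assumption 2.1 holds with $L=1$, $G=2$ and $\mu=0$. If $m$ denotes the sample mean, then $\Phi\equiv0$ and $\Phi_S(z)=\max\{m-z^2/2,0\}$.

Suppose $m>0$ and take $x=\sqrt m/2$. The convex function $\Phi_S(z)+(z-x)^2$ has derivative zero at $z=\sqrt m$, so $q_{F_S}(x)=\sqrt m$, whereas $q_F(x)=x$. By (F2) in Appendix A, $\Delta_S(x)=\sqrt m$. The central limit theorem now gives
$$\mathbb E\max_{x\in\mathcal X}\Delta_S(x)\ge n^{-1/4}\,\mathbb P(m\ge n^{-1/2})=\Omega(n^{-1/4}).$$

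## 4 Algorithmic Stability and Generalization Bounds

Lemma 3.1 also yields a dimension-free bound when the anchor follows the output of a stable algorithm. We use the stability notion of [ZHZH].

**Definition 4.1 (Uniform Primal Argument Stability).** A randomized algorithm $\mathcal A$ is *$\delta$-stable* if $\mathbb E_{\mathcal A}\|\mathcal A_x(S)-\mathcal A_x(S')\|^2\le\delta^2$ whenever $S$ and $S'$ differ in one sample. The two runs share their internal randomness, which is independent of the data.

**Theorem 4.1 (Stability and Generalization, NC-C).** *Let Assumption 2.1 hold with $\mu=0$, and let $\mathcal A$ be $\delta$-stable with $\delta>0$. Then*
$$\mathbb E\,\Delta_S(\mathcal A_x(S))\le8\big(\theta+\sqrt{LR\theta}\big),\qquad\theta\triangleq12L\delta+7LR^{1/3}\delta^{2/3}+\frac G{\sqrt n}.$$

One may always take $\delta\le2\sqrt{D_{\mathcal X}}$, so the bound is $\mathcal O(\delta^{1/3}+n^{-1/4})$. This doubles both exponents in Theorem 4.2 of [ZHZH]. The proof is in Appendix D.

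## 5 Conclusion and Future Directions

In both settings, uniform convergence of primal stationarity reduces to the concentration of ordinary gradient averages at population solutions. The resulting NC-C rate has the optimal exponent of $n$. We do not know whether $\delta^{1/3}$ in Theorem 4.1 can be replaced by $\delta^{1/2}$, the dependence that Lei (2023) obtains for weakly convex minimization.

## Appendix A: Additional Definitions and Tools

We use three textbook facts. The first two only identify the gradients that appear in the theorems.

- **(F1)** (Danskin, 1967.) If $\mu>0$, then $\nabla\Phi_H(x)=\nabla_xH(x,y_H(x))$, where $y_H(x)$ is the unique maximizer of $H(x,\cdot)$.
- **(F2)** (Moreau, 1965; see Davis and Drusvyatskiy, 2022, Theorem 3.1.) We have $\nabla\Phi_H^{1/(2L)}(x)=2L(x-q_H(x))$. Thus $\Delta_S(x)=2L\|q_F(x)-q_{F_S}(x)\|$.
- **(F3)** (Sion, 1958.) A continuous convex-concave function $K$ on $\mathcal X\times\mathcal Y$ has a *saddle point* $(p,b)$, meaning that $p$ minimizes $K(\cdot,b)$ and $b$ maximizes $K(p,\cdot)$.

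**Lemma A.1 (Approximate Optimality).** *Let $g,h$ be differentiable on a convex set $C$, with $g$ $m$-strongly convex for some $m\ge0$. If $u$ minimizes $h$ over $C$ and $\|\nabla g(u)-\nabla h(u)\|\le\eta$, then*
$$g(v)-g(u)\ge\frac m2\|v-u\|^2-\eta\|v-u\|\qquad\text{for all }v\in C.$$

*Proof.* Optimality gives $\langle\nabla h(u),v-u\rangle\ge0$, so $\langle\nabla g(u),v-u\rangle\ge-\eta\|v-u\|$. Substitute this into $g(v)-g(u)\ge\langle\nabla g(u),v-u\rangle+\frac m2\|v-u\|^2$. ∎

**Lemma A.2 (Gradient Error at the Anchors).** *Let $w:\mathcal X\to\mathcal X\times\mathcal Y$ be any map that does not depend on $S$. There is a random variable $\eta$ with $\mathbb E\eta\le r_n$ such that every $x\in\mathcal X$ admits an $a\in\mathcal X$ with*
$$e_S(w(a))+2L\|x-a\|\le\eta.\tag{3}$$

*Proof.* Let $N$ be a maximal $\upsilon$-separated subset of $\mathcal X$, where $\upsilon=G/(2L\sqrt n)$. Every $x\in\mathcal X$ is within $\upsilon$ of $N$, so (3) holds with
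$$\eta=M+G/\sqrt n,\qquad M=\max_{a\in N}e_S(w(a)).$$
Comparing volumes gives $|N|\le(1+2\sqrt{D_{\mathcal X}}/\upsilon)^d$. Hence $\log(2|N|)\le\ell\triangleq d\log(2+8L\sqrt{nD_{\mathcal X}}/G)$.

We bound $\mathbb EM$ by Hoeffding's argument for vectors. Let $u$ be a fixed vector and $Z$ a mean-zero random vector with $\|Z\|\le c$. Then $\|u+Z\|^2\le T\triangleq\|u\|^2+c^2+2\langle u,Z\rangle$. The variable $T$ lies in $[(\|u\|-c)^2,(\|u\|+c)^2]$, and its mean is the midpoint of this interval. The function $\cosh\sqrt t=\sum_kt^k/(2k)!$ is increasing and convex for $t\ge0$. Bounding it by its chord gives
$$\mathbb E\cosh\|u+Z\|\le\frac{\cosh(\|u\|-c)+\cosh(\|u\|+c)}2=\cosh\|u\|\cosh c\le e^{c^2/2}\cosh\|u\|.$$

Fix $a\in N$ and $s>0$. Apply this inequality successively to the independent mean-zero vectors $Z_i=\frac sn\big(\nabla f(w(a);\xi_i)-\nabla F(w(a))\big)$, with $c=2Gs/n$. The result is $\mathbb E\cosh\big(s\,e_S(w(a))\big)\le e^{2G^2s^2/n}$. By Jensen's inequality,
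$$e^{s\mathbb EM}\le\sum_{a\in N}2\,\mathbb E\cosh\big(s\,e_S(w(a))\big)\le e^{\ell+2G^2s^2/n}.$$
Taking $s=\sqrt{n\ell/(2G^2)}$ gives $\mathbb EM\le G\sqrt{8\ell/n}$. Since $\ell\ge\log2$, we obtain $\mathbb E\eta\le5G\sqrt{\ell/n}=r_n$. ∎

## Appendix B: Proof of Theorem 3.1

Apply Lemma A.2 to $w(a)=(a,y_F(a))$. Given $x\in\mathcal X$, choose $a$ as in (3) and write $b=y_F(a)$. For both choices of $H$,
$$\|\nabla H(x,b)-\nabla F(a,b)\|\le2L\|x-a\|+e_S(a,b)\le\eta.\tag{4}$$

Use Lemma A.1 with $g=-H(x,\cdot)$, $h=-F(a,\cdot)$, $m=\mu$, $u=b$ and $v=y_H(x)$. Since $g(v)\le g(u)$, it gives $\|y_H(x)-b\|\le2\eta/\mu$. By (F1), smoothness and (4),
$$\|\nabla\Phi_H(x)-\nabla_xF(a,b)\|\le L\|y_H(x)-b\|+\eta\le(1+2\kappa)\eta.$$
This holds for $H=F$ and for $H=F_S$, so $\|\nabla\Phi(x)-\nabla\Phi_S(x)\|\le(2+4\kappa)\eta$ for every $x$. Taking the maximum and then the expectation proves the bound. Solving $(2+4\kappa)r_n\le\epsilon$ gives the sample complexity. ∎

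## Appendix C: Proof of Theorem 3.2

*Proof of Lemma 3.1.* Fix $H$, and put $q=q_H(x)$ and $t=\|q-p\|$. Then
$$H^x(p,b)+\frac L2t^2-\eta t\ \le\ H^x(q,b)\ \le\ \max_{y\in\mathcal Y}H^x(p,y)\ \le\ H^x(p,b)+2R\eta.$$
The three inequalities are justified as follows.

- The first is Lemma A.1 with $g=H^x(\cdot,b)$, $h=K(\cdot,b)$, $u=p$ and $m=L$.
- The second holds because $q$ minimizes $\max_yH^x(\cdot,y)$.
- The third is Lemma A.1 with $g=-H^x(p,\cdot)$, $h=-K(p,\cdot)$, $u=b$ and $m=0$, together with $\|y-b\|\le2R$.

Comparing the two ends gives $(Lt-\eta)^2\le\eta^2+4LR\eta$, so $Lt\le2\eta+2\sqrt{LR\eta}$. This holds for both choices of $H$. By (F2),
$$\Delta_S(x)\le2L\|q_F(x)-p\|+2L\|q_{F_S}(x)-p\|\le8\big(\eta+\sqrt{LR\eta}\big).\qquad∎$$

*Proof of Theorem 3.2.* By (F3), each $F^a$ has a saddle point $w(a)$. Apply Lemma A.2 to this map. Given $x\in\mathcal X$, choose $a$ as in (3). For both choices of $H$,
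$$\|\nabla H^x(w(a))-\nabla F^a(w(a))\|\le e_S(w(a))+2L\|x-a\|\le\eta.$$
Lemma 3.1 with $K=F^a$ gives $\Delta_S(x)\le8(\eta+\sqrt{LR\eta})$ for every $x$. By Jensen's inequality, $\mathbb E\max_x\Delta_S(x)\le8(r_n+\sqrt{LRr_n})$. Solving $r_n\le\min\{\epsilon/16,\epsilon^2/(256LR)\}$ gives the sample complexity.

The bound $4G$ is needed for the stated rate only when $n<d$. Since $\Phi_H$ is $G$-Lipschitz, the point $q=q_H(x)$ satisfies $L\|q-x\|^2\le\Phi_H(x)-\Phi_H(q)\le G\|q-x\|$. Thus $\|q-x\|\le G/L$, and (F2) gives $\Delta_S(x)\le4G$. ∎

## Appendix D: Proof of Theorem 4.1

The following lemma takes the place of Lemma A.2.

**Lemma D.1 (Lei, 2023, Theorem 4.4).** *Let $W(S)\in\mathcal X\times\mathcal Y$ be the output of a randomized algorithm. Suppose that $\mathbb E_W\|\nabla f(W(S);\xi)-\nabla f(W(S');\xi)\|^2\le\beta^2$ for all $\xi$ and all $S,S'$ differing in one sample. Then $\mathbb E\,e_S(W(S))\le4\beta+G/\sqrt n$.*

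*Proof.* Put $h(S,\xi)=\nabla f(W(S);\xi)-\nabla F(W(S))$. For fixed $\xi$, replacing one sample of $S$ changes $h$ by at most $2\beta$ in $L^2$. Let $S^{(i)}$ be $S$ with $\xi_i$ replaced by an independent copy $\xi_i'$. Set $g_i=\mathbb E_{\xi_i'}h(S^{(i)},\xi_i)$, and let $\mathbb E_i$ denote integration over $\xi_i$.

Since $S^{(i)}$ is independent of $\xi_i$, we have $\mathbb E_ig_i=0$ and $\|g_i\|_{L^2}\le G$. Jensen's inequality also gives
$$\|h(S,\xi_i)-g_i\|_{L^2}\le2\beta,\qquad\|g_i-\mathbb E_jg_i\|_{L^2}\le2\beta\quad(j\ne i).$$
The operators $\mathbb E_i$ are commuting orthogonal projections in $L^2$. Hence, for $i\neq j$,
$$\mathbb E\langle g_i,g_j\rangle=\mathbb E\langle g_i-\mathbb E_jg_i,\ g_j-\mathbb E_ig_j\rangle\le4\beta^2.$$
Therefore
$$\mathbb E\,e_S(W(S))\le2\beta+\Big\|\frac1n\sum_ig_i\Big\|_{L^2}\le2\beta+\sqrt{4\beta^2+G^2/n}\le4\beta+\frac G{\sqrt n}.\qquad∎$$

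*Proof of Theorem 4.1.* For $\nu>0$, let $w(x)$ be the unique saddle point of $K^x(z,y)=F^x(z,y)-\frac\nu2\|y\|^2$. We first show that $w$ is Lipschitz.

Write $w(x)=(p,b)$ and $w(x')=(p',b')$. Lemma A.1 with $g=h$ and $\eta=0$, applied in each variable, gives
$$K^x(p',b)-K^x(p,b')\ge\frac L2\|p-p'\|^2+\frac\nu2\|b-b'\|^2.$$
Add the same inequality with $x$ and $x'$ exchanged. The terms involving $F$ and $\|y\|^2$ cancel, leaving
$$L\|p-p'\|^2+\nu\|b-b'\|^2\le2L\langle p-p',x-x'\rangle.$$
It follows that $\|p-p'\|\le2\|x-x'\|$. The right side is also at most $L\|p-p'\|^2+L\|x-x'\|^2$, so $\|b-b'\|\le\sqrt{L/\nu}\,\|x-x'\|$.

By smoothness, $W(S)=w(\mathcal A_x(S))$ therefore satisfies the hypothesis of Lemma D.1 with $\beta=\sqrt2L(2+\sqrt{L/\nu})\delta$. Lemma 3.1 applies at $x=\mathcal A_x(S)$ with $K=K^x$ and $\eta=e_S(W(S))+\nu R$. For $\nu=L(\delta/R)^{2/3}$,
$$\mathbb E\eta\le4\beta+\frac G{\sqrt n}+\nu R=8\sqrt2L\delta+(4\sqrt2+1)LR^{1/3}\delta^{2/3}+\frac G{\sqrt n}\le\theta.$$
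Taking expectations in Lemma 3.1 and using Jensen's inequality completes the proof. ∎
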